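# Polynomial Lower Approximations for Nonconvex Two-Stage Stochastic Programs: Unbounded Distributions and Optimal Convergence Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong, Cui and Nie approximate a nonconvex recourse function from below by a hierarchy of sum-of-squares relaxations. They prove $L^1$ convergence, without a rate, when the constraints are archimedean and the recourse function is continuous. In particular, the random vector must be bounded. We prove convergence for discontinuous recourse functions and unbounded distributions, including all that satisfy Carleman's condition. For product measures our condition on the distribution is also necessary. We then determine the worst-case rate. If the recourse function is Hölder of order $\alpha\in[0,1]$ and the density has tails of order $\beta\in(1,\infty]$, the error at relaxation order $k$ is $O(k^{-(1+\alpha)(1-1/\beta)})$ up to logarithmic factors, and the exponent is optimal for rational $\alpha$. The case $\alpha=0$ requires no regularity, and no constraint qualification is used. For exponential tails the rate is $(\log k)^{-1-\alpha}$ up to powers of $\log\log k$.

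**Keywords:** two-stage stochastic programs, Moment-SOS hierarchy, convergence rate, moment determinacy

**MSC Classification:** 90C23, 90C15, 41A10, 44A60

## 1. Introduction

In a two-stage stochastic program (SP), a decision $x$ is fixed before a random vector $\xi$ is observed, and a correction $y$ is chosen afterwards. The problem is
$$
f^*:=\inf_{x\in X}\ f(x),\qquad f(x):=f_1(x)+\mathbb E_\mu[f_2(x,\xi)],\qquad X:=\{x:g_1(x)\ge0\}. \tag{1.1}
$$
The law $\mu$ of $\xi$ is supported on $S:=\{\xi:g_0(\xi)\ge 0\}$, and the recourse function is
$$
f_2(x,\xi):=\min_y\{F(x,y,\xi):\ g_2(x,y,\xi)\ge0\}. \tag{1.2}
$$
Here $f_1,F$ are polynomials and $g_0,g_1,g_2$ are finite tuples of polynomials. Write $u=(x,\xi)\in\mathbb R^n$. Let $K$ be the set of pairs $(u,y)$ satisfying all constraints, and let $\mathcal F$ be its projection to $\mathbb R^n$. We set $f_2=+\infty$ outside $\mathcal F$.

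Let $\mathcal Q\subseteq\mathbb R[u,y]$ be the quadratic module generated by $g_0,g_1,g_2$. For a probability measure $\nu$ with finite moments, Zhong, Cui and Nie [20] compute a polynomial lower bound for $f_2$ from the semidefinite program
$$
v_k(\nu):=\sup\Big\{\int p\,d\nu:\ p\in\mathbb R[u],\ F-p\in\mathcal Q_{2k}\Big\}. \tag{1.3}
$$
Every feasible $p$ satisfies $p\le f_2$. So when $\nu(\mathcal F)=1$, the $L^1(\nu)$ distance from $f_2$ to the feasible set is
$$
\mathrm{err}_k(\nu):=\int f_2\,d\nu-v_k(\nu).
$$
Their main convergence theorem [20, Theorem 4.1] gives $\mathrm{err}_k(\nu)\to0$ when $\mathcal Q$ is archimedean and $f_2$ is continuous on $\mathcal F$. It provides no rate, and it excludes Gaussian, exponential and Poisson data. We work under the following weaker hypothesis.

**Assumption 1.1.** The set $K$ is nonempty, and $R(u)-|y|^2\in\mathcal Q$ for some $R\in\mathbb R[u]$.

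This assumption is in force throughout. It puts no bound on $u$. If the second-stage problems have minimizers of polynomial growth in $u$, it can be enforced by one extra constraint that leaves $f_2$ unchanged.

The relaxation (1.3) goes back to Lasserre's "joint+marginal" method [11], where $L^1$ convergence is proved in the archimedean case without continuity. Rates for related hierarchies on compact sets appear in [9, 17]. They are obtained by applying an effective Positivstellensatz to one approximant of high degree. For polynomials of fixed degree on compact sets, the optimal effective Positivstellensatz was recently found in [3, 19].

On unbounded sets, Carleman's condition has been used to prove convergence for Gaussian chance constraints [12] and for regularized polynomial optimization [7]. Quantitative results exist for perturbed SOS certificates [8] and for the upper-bound hierarchy with Gaussian measure [6]. These works do not treat the value function in (1.3).

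This paper determines when (1.3) converges and how fast. The results are as follows.

**(a)** The hierarchy converges if polynomials are dense in $L^2((1+|u|^2)^N\nu)$ for every $N$. For product measures, this condition is also necessary for convergence on all instances.

**(b)** Suppose $\nu$ has a density bounded by $C\exp(-(b|u|)^\beta)$, where $1\le\beta\le\infty$ and $\beta=\infty$ stands for bounded support. Suppose $f_2$ is Hölder of order $\alpha\in[0,1]$. Put $\Omega_k:=\sum_{j=1}^k j^{-1/\beta}$. Then
$$
\mathrm{err}_k(\nu)=O\big(\Omega_k^{-1-\alpha}(\log\Omega_k)^5\big).
$$
For every $\beta$ and every rational $\alpha$, some instance has error at least $c\,\Omega_k^{-1-\alpha}$. Up to powers of $\log\Omega_k$, the worst-case errors are therefore:

| tails of $\nu$ | any $f_2$ | $\alpha$-Hölder $f_2$ | Lipschitz $f_2$ |
|---|---|---|---|
| bounded | $k^{-1}$ | $k^{-1-\alpha}$ | $k^{-2}$ |
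| Gaussian | $k^{-1/2}$ | $k^{-(1+\alpha)/2}$ | $k^{-1}$ |
| exponential | $(\log k)^{-1}$ | $(\log k)^{-1-\alpha}$ | $(\log k)^{-2}$ |

A continuous recourse function always has some exponent $\alpha>0$.

**(c)** A single hierarchy of semidefinite programs converges to $f^*$, without continuity, bounded support of $\mu$, or relatively complete recourse.

Section 2 proves (a). Sections 3 and 4 prove the upper and lower bounds in (b). Section 5 proves (c), and Section 6 concludes.

## Notation and Preliminaries

The Euclidean norm is $|\cdot|$, and $w(u):=1+|u|^2$. For a polynomial $h$, $\|h\|$ is the sum of the absolute values of its coefficients. The entries of $g_0,g_1,g_2$ are listed as $\tilde g_1,\tilde g_2,\dots$, and $\tilde g_0:=1$. The module $\mathcal Q$ consists of the sums $\sum_i\sigma_i\tilde g_i$ in which each $\sigma_i$ is a sum of squares (SOS). In $\mathcal Q_N$, each term has degree at most $N$. For another tuple $g$ we write $QM[g]$ and $QM[g]_N$.

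A polynomial $p\in\mathbb R[u]$ is *feasible* if $F-p\in\mathcal Q$. The letter $C$ denotes constants that depend only on the fixed data and may change between occurrences.

A quadratic module is *archimedean* if it contains a constant minus the sum of the squares of the variables. By Putinar's theorem [16], it then contains every polynomial that is positive on the associated set, which may be empty. We also use the following quantitative version, due to Zhao and Gan [19, Theorem 1.1]. For a single polynomial it is also announced, with a Lean certificate, in [3, Theorem 2.2].

**Theorem 1.2** ([19]). *Let $QM[g]$ be archimedean with $\{g\ge0\}\ne\emptyset$, and fix $d$. There are $C,D_0$ such that, for every $D\ge D_0$ and every $h$ of degree at most $d$ that is nonnegative on $\{g\ge0\}$,*
$$
h+C\|h\|\varepsilon_D\in QM[g]_{2D},\qquad \varepsilon_D:=(\log D)^4/D^2 .
$$

In [19] this is stated as the uniform degree bound $O(\eta^{-1/2}\log^2(2/\eta))$ for normalized polynomials with minimum at least $\eta$. Taking $\eta$ to be a large multiple of $\varepsilon_D$ gives the form above.

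Finally, for a fixed cube $B$, every polynomial $h$ of degree at most $N$, with $N\geq1$, satisfies
$$
\|h\|\le C^N\int_B|h|. \tag{1.4}
$$
This follows by expanding $h$ in products of Legendre polynomials.

## 2. Lower Approximations for Unbounded Distributions

### 2.1. Feasible polynomials

We first show that every polynomial is dominated in $\mathcal Q$ by a polynomial in $u$. The scaling parameter $T$ is needed only in Section 3.

**Lemma 2.1.** *There are an integer $m\ge1$ and constants $A\ge2$, $C$ with the following property. For $T\ge1$, put $\hat u=u/T$, $\hat y=y/T^m$ and $W=A\,w(\hat u)^m$. Then*

*(i) $W-1-|\hat u|^2-|\hat y|^2\in\mathcal Q_C$;*

*(ii) $\|h\|W^N\pm h(\hat u,\hat y)\in\mathcal Q_{CN}$ whenever $N\ge1$ and $\deg h\le N$.*

*Proof.* We first deduce (ii) from (i). A monomial $z$ of degree at most $N$ is a product of $N$ factors $\zeta\in\{1,\hat u_i,\hat y_j\}$. Each satisfies $W-\zeta^2\in\mathcal Q_C$. By induction with the identity
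$$
W^{j+1}-\zeta^2a^2=W(W^j-a^2)+a^2(W-\zeta^2),
$$
we get $W^N-z^2\in\mathcal Q_{CN}$. Then (ii) follows from
$$
2(W^N\pm z)=(W^N-1)+(W^N-z^2)+(1\pm z)^2 .
$$

The same argument in the SOS cone of $\mathbb R[u]$, with $w$ in place of $W$, shows that $A_0w^m-R$ is SOS for some $A_0,m\ge1$. Hence $A_0w^m-|y|^2\in\mathcal Q$. With $A=A_0+1$, the polynomial in (i) equals
$$
\big[w(\hat u)^m-w(\hat u)\big]+A_0\big[w(\hat u)^m-(T^{-2}+|\hat u|^2)^m\big]+T^{-2m}\big[A_0w(u)^m-|y|^2\big].
$$
The first two brackets are polynomials in $|\hat u|^2$ with nonnegative coefficients. This proves (i). ∎

Since $|y|^2\le R(u)$ on $K$, the set $\mathcal F$ is closed and the minimum in (1.2) is attained on it. On $\mathcal F$, the function $f_2$ is semialgebraic and has polynomial growth.

**Lemma 2.2.** *There are feasible polynomials $q_1,q_2,\dots$ with $\sup_jq_j=f_2$ on $\mathbb R^n$.*

*Proof.* Fix $c\in\mathbb R^n$, a real number $\gamma<f_2(c)$, and $\epsilon>0$. The polynomials $\tilde g_i(c,\cdot)$ generate an archimedean module in $\mathbb R[y]$. So $F(c,y)-\gamma=\sum_i\sigma_i(y)\tilde g_i(c,y)$ with SOS $\sigma_i$. Therefore
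$$
F-\gamma-\sum_i\sigma_i\tilde g_i=\sum_{j=1}^n(u_j-c_j)h_j
$$
for some $h_j\in\mathbb R[u,y]$. By Lemma 2.1, choose $B_j\in\mathbb R[u]$ with $B_j-h_j^2\in\mathcal Q$. The polynomial $\epsilon+(u_j-c_j)h_j+(u_j-c_j)^2h_j^2/(4\epsilon)$ is a square. Hence
$$
q:=\gamma-n\epsilon-\frac1{4\epsilon}\sum_j(u_j-c_j)^2B_j
$$
is feasible, and $q(c)=\gamma-n\epsilon$.

Thus $\{(u,t):t<f_2(u)\}$ is the union of the open sets $\{(u,t):t<q(u)\}$ over all feasible $q$. Countably many of these sets have the same union. ∎

### 2.2. Convergence

Consider the following condition on a probability measure $\nu$ with finite moments:
$$
\mathbb R[u]\ \text{ is dense in }\ L^2(w^N\nu)\ \text{ for every }N\in\mathbb N. \tag{D}
$$
It holds under Carleman's condition, which says that $\sum_j(\int u_i^{2j}d\nu)^{-1/(2j)}=\infty$ for each $i$. Indeed, polynomials are then dense in $L^4(\nu)$ [5]. The $L^4(\nu)$ norm controls the $L^2(w^N\nu)$ norm, and bounded functions are dense in $L^2(w^N\nu)$. In particular, (D) holds if $\int e^{b|u|}d\nu<\infty$ for some $b>0$.

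Density conditions of this kind are classical in the moment problem; see [2, 15]. The next proof begins with M. Riesz's extension argument.

**Theorem 2.3.** *If $\nu$ satisfies (D), then $v_k(\nu)\uparrow\int f_2\,d\nu\in(-\infty,+\infty]$. In particular, $\mathrm{err}_k(\nu)\to0$ if $\nu(\mathcal F)=1$.*

*Proof.* Let $v=\lim_k v_k(\nu)$. Then $-\infty<v\le\int f_2\,d\nu$, and we may assume $v<\infty$. For $h\in\mathbb R[u,y]$ define
$$
P(h):=\inf\Big\{\int q\,d\nu:\ q\in\mathbb R[u],\ q-h\in\mathcal Q\Big\}.
$$
By Lemma 2.1, $P<+\infty$. The functional $P$ is subadditive and positively homogeneous, and $P(-F)=-v$. Since $P(-F)\le P(h)+P(-F-h)$, it is finite everywhere. The Hahn–Banach theorem gives a linear functional $L\le P$ with $L(F)=v$. It is nonnegative on $\mathcal Q$, and $L(q)=\int q\,d\nu$ for $q\in\mathbb R[u]$.

For $a\in\mathbb R[u]$, Cauchy–Schwarz gives $L(aF)^2\le L(F^2)\int a^2d\nu$. So there is $\bar F\in L^2(\nu)$ with $L(aF)=\int a\bar F\,d\nu$ for all such $a$.

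Fix a feasible $q$ and put $\psi=\bar F-q$. We claim that $\psi\ge0$ almost everywhere. The bilinear form
$$
\mathcal B(a,b):=L\big(ab(F-q)\big)=\int ab\,\psi\,d\nu
$$
is positive semidefinite on $\mathbb R[u]$. By Lemma 2.1, $\mathcal B(a,a)\le C\int a^2w^Nd\nu$ for some $N$. By (D), $\mathcal B$ extends to a continuous positive semidefinite form on $L^2(w^N\nu)$.

Let $\chi$ be the indicator of $\{\psi<0\}$. Given $b\in\mathbb R[u]$, choose $N'\ge\max(N,\deg b)$ and let polynomials $a$ tend to $\chi$ in $L^2(w^{N'}\nu)$. Then $ab\to\chi b$ in $L^2(\nu)$, so $\mathcal B(\chi,b)=\int\chi b\psi\,d\nu$. Now let $b$ tend to $\chi$ in $L^2(w^N\nu)$. This gives $\int\chi\psi\,d\nu=\mathcal B(\chi,\chi)\ge0$, which proves the claim.

By Lemma 2.2, $\bar F\ge f_2$ almost everywhere. Hence $v=L(F)=\int\bar F\,d\nu\ge\int f_2\,d\nu$. ∎

### 2.3. A special case: $\nu$ is a product measure

A measure on $\mathbb R$ is *determinate* if no other measure on $\mathbb R$ has the same moments. We use three classical facts about a measure $\tau$ on $\mathbb R$ with finite moments [1, 2].

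- **(R1)** $\tau$ is determinate if and only if polynomials are dense in $L^2((1+t^2)\tau)$.
- **(R2)** If $\tau$ is indeterminate and polynomials are dense in $L^2(\tau)$, then $\tau$ has discrete support.
- **(R3)** If $\tau$ is indeterminate and $J$ is a compact interval, then $\max_Ja^2\le C\int a^2d\tau$ for all polynomials $a$.

**Theorem 2.4.** *Fix $g_0,g_1$, and let $\nu=\nu_1\times\dots\times\nu_n$ be a probability measure on $X\times S$ with finite moments. The following are equivalent.*

*(a) $\mathrm{err}_k(\nu)\to0$ for all $F,g_2$ satisfying Assumption 1.1 and $\mathcal F=X\times S$.*

*(b) $\nu$ satisfies (D).*

*(c) $(1+t^2)^N\nu_i$ is determinate for every $i$ and every $N\ge0$.*

*If no $\nu_i$ has discrete support, these conditions hold exactly when every $\nu_i$ is determinate.*

*Proof.* Theorem 2.3 shows that (b) implies (a).

Assume (c). By (R1) and taking tensor products, polynomials are dense in $L^2(\prod_i(1+u_i^2)^N\nu)$ for $N\ge1$. Since $w\le\prod_i(1+u_i^2)$, they approximate every bounded function in $L^2(w^N\nu)$. This gives (b).

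Suppose (c) fails, say $\tau=(1+t^2)^N\nu_1$ is indeterminate. Take $t_0\in\operatorname{supp}\nu_1$. Two distinct measures of equal mass cannot differ only at $t_0$, so $(t-t_0)^2\tau$ is also indeterminate. Applying (R3) to it on $[t_0-1,t_0+1]$ gives a constant $C_1$ with
$$
\int a^2d\tau\le C_1\int a^2(t-t_0)^2d\tau\qquad\text{for all }a\in\mathbb R[t].
$$
Put $h(t)=(1+t^2)^N(C_1(t-t_0)^2-1)$. By Fubini's theorem, $\int\sigma(u)h(u_1)\,d\nu\ge0$ for every SOS $\sigma$. Consider the second stage
$$
\min\{-y:\ y(1-y)\ge0,\ y\,h(u_1)\ge0\}.
$$
Assumption 1.1 holds because $1-y^2=(1-y)^2+2y(1-y)$. The value is $-1$ where $h(u_1)\ge0$ and $0$ elsewhere. Since $h(t_0)<0$, we have $\int f_2\,d\nu>-1$.

Now set $y=1$ in any certificate of $-y-p\in\mathcal Q$ and integrate. Every term of the certificate has a nonnegative integral, so $\int p\,d\nu\le-1$. Thus (a) fails.

Finally, if $\tau$ is determinate and $(1+t^2)\tau$ is not, then (R1) and (R2) show that $\tau$ has discrete support. The last assertion follows by induction on $N$. ∎

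For example, the lognormal law is indeterminate, so the hierarchy can fail to converge for it.

**Example 2.5.** We state results in terms of $\mathrm{err}_k$ because the supremum in (1.3) need not be attained, even under the hypotheses of [20, Theorem 4.1]. Take $F=xy$ with constraints $1-x^2\ge0$ and $1-y^2\ge0$, and let $\nu$ be the Dirac measure at $x=0$. Then $f_2=-|x|$. The identity
$$
xy+\epsilon+\frac{x^2}{4\epsilon}=\Big(\sqrt\epsilon\,y+\frac{x}{2\sqrt\epsilon}\Big)^2+\epsilon(1-y^2)
$$
gives $v_k=0$ for all $k\ge1$. But no polynomial $p\le-|x|$ on $[-1,1]$ has $p(0)=0$. Whenever a maximizer exists, its $L^1$ error equals $\mathrm{err}_k$.

## 3. Convergence Rates of the SOS Relaxations

For $\alpha\in[0,1]$, consider the condition that, for some $C$ and some $s\in\mathbb N$,
$$
|f_2(u)-f_2(u')|\le C\,w(u)^sw(u')^s\,|u-u'|^\alpha\qquad(u\ne u'\text{ in }\mathcal F). \tag{H$_\alpha$}
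$$
Condition $(\mathrm H_0)$ always holds. If $f_2$ is continuous on $\mathcal F$, then $(\mathrm H_\alpha)$ holds for some $\alpha>0$. Indeed, by Łojasiewicz's theorem [4, Theorem 2.6.6], $|f_2(u)-f_2(u')|^N=h(u,u')|u-u'|$ for some $N$ and some continuous semialgebraic $h$ on $\mathcal F\times\mathcal F$. Such an $h$ has polynomial growth [4, Proposition 2.6.2].

Fix $\beta\in[1,\infty]$ and $b>0$, and put
$$
V(u):=\exp\big((b|u|)^\beta\big),\qquad \Omega_k:=\sum_{j=1}^kj^{-1/\beta},\qquad \delta_k:=\frac{(\log\Omega_k)^2}{\Omega_k}.
$$
For $\beta=\infty$, set $V=1$ on $\{|u|\le1/b\}$ and $V=+\infty$ elsewhere. Note that $\Omega_k\asymp k^{1-1/\beta}$ for $\beta>1$, and $\Omega_k\asymp\log k$ for $\beta=1$.

The main estimate is pointwise and does not involve $\nu$.

**Theorem 3.1.** *Assume $(\mathrm H_\alpha)$. There are a constant $C$ and a nonzero polynomial, with zero set $Z\subset\mathbb R^n$, such that the following holds. Put $r(u):=\min\{1,\operatorname{dist}(u,Z)\}$. For every large $k$ there is $p^{(k)}\in\mathbb R[u]$ with $F-p^{(k)}\in\mathcal Q_{2k}$ and*
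$$
0\le f_2(u)-p^{(k)}(u)\le C\,\delta_k^2\,\big(\delta_k+r(u)\big)^{\alpha-2}\,V(u)\qquad\text{for all }u\in\mathcal F.
$$

**Corollary 3.2.** *Assume $(\mathrm H_\alpha)$ and $\nu(\mathcal F)=1$.*

*(a) If $\int V\,d\nu<\infty$, then $\mathrm{err}_k(\nu)=O(\delta_k^\alpha)$.*

*(b) If $\nu$ has a density bounded by $C/V$, then*
$$
\mathrm{err}_k(\nu)=\begin{cases}O(\delta_k^{1+\alpha}),&0\le\alpha<1,\\ O(\delta_k^2\log\Omega_k),&\alpha=1.\end{cases}
$$

*Proof.* Part (a) follows from Theorem 3.1 and $r\ge0$.

For (b), apply the theorem with $b/2$ in place of $b$, and call the resulting weight $V'$. By Wongkew's theorem [18], the points of a unit cube within distance $t\le1$ of $Z$ have volume at most $Ct$. Here $C$ depends only on $n$ and the degree of the polynomial defining $Z$. The density of $V'\nu$ is bounded and decays at least exponentially. Summing over the unit cubes of a grid gives $\int_{\{r\le t\}}V'd\nu\le Ct$ for all $t>0$. A dyadic decomposition then yields
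$$
\int(\delta_k+r)^{\alpha-2}V'd\nu\le C\sum_{j\ge0,\ 2^j\delta_k\le2}(2^j\delta_k)^{\alpha-1}.
$$
The sum is $O(\delta_k^{\alpha-1})$ if $\alpha<1$, and $O(\log\Omega_k)$ if $\alpha=1$. ∎

Under the hypotheses of [20, Theorem 4.1], it follows that for some $\alpha'>0$ the error is $O(k^{-\alpha'})$ for every $\nu$, and $O(k^{-1-\alpha'})$ for every $\nu$ with bounded density.

To prove Theorem 3.1, we certify many local lower bounds of fixed degree and join them with a partition of unity made of squares. Theorem 1.2 is therefore never applied to a polynomial of growing degree.

### 3.1. Certificates on the unbounded set

The next lemma transfers Theorem 1.2 to $K$ at the cost of a high-degree perturbation. Such perturbations were used in [8, 13], and reduction to the compact case by homogenization was used in [14].

**Lemma 3.3.** *Fix $d$. There are $C,D_0$ and positive integers $\lambda,N_0$ such that, for all integers $D\ge D_0$, all $T\ge1$, and all $h\in\mathbb R[u,y]$ of degree at most $d$ that are nonnegative on $K$,*
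$$
h+C\,T^{N_0}\|h\|\,\varepsilon_D\,\big(1+|u/T|^{2\lambda D}\big)\in\mathcal Q_{CD}.
$$

*Proof.* We may assume $\|h\|=1$ and $d\ge\deg\tilde g_i$ for all $i$. Take $m,A$ from Lemma 2.1, and put $N_0=md+1$ and $\Lambda=2^{m+1}A\ge8$. For the moment, treat $t,z,\hat u,\hat y$ as independent variables. For $a\in\mathbb R[u,y]$ of degree at most $d$, let
$$
a^\sharp:=t^{N_0}\,a(\hat u/t,\ \hat y/t^m).
$$
This is a polynomial of bounded degree that vanishes at $t=0$, and $\|a^\sharp\|=\|a\|$.

Put $G=\Lambda-t^2-z^2-|\hat u|^2-|\hat y|^2$. Choose $\Gamma$, independent of $h$, that exceeds $|h^\sharp|$ and all $|\tilde g_i^\sharp|$ on the ball $\{G\ge0\}$. Consider the fixed archimedean system
$$
\tilde g_i^\sharp+\Gamma z\ge0\ \ (i\ge1),\qquad t\ge0,\qquad z^2(z-1)\ge0,\qquad G\ge0. \tag{3.1}
$$
The polynomial $h^\sharp+\Gamma z$ is nonnegative on its solution set. For $z\ge1$ this follows from the choice of $\Gamma$. For $z=0<t$ it holds because $(\hat u/t,\hat y/t^m)\in K$. For $z=t=0$ the polynomial vanishes.

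By Theorem 1.2, $h^\sharp+\Gamma z+C\varepsilon_D$ has a certificate of degree $2D$ for (3.1). Let $\sigma$ be the multiplier of $G$ in it. All polynomials in (3.1) are positive on a small closed cube around $(t,z,\hat u,\hat y)=(1,2,0,0)$. Hence $0\le\sigma\le C$ on that cube, and (1.4) gives $\|\sigma\|\le C^D$.

Now substitute $z=0$ and $t=1/T$, which does not increase $\|\sigma\|$. Then put $\hat u=u/T$ and $\hat y=y/T^m$. We obtain
$$
T^{-N_0}h+C\varepsilon_D-\sigma G\in\mathcal Q_{CD}.
$$
Let $\tau=W/\Lambda=\frac12(w(\hat u)/2)^m$. By Lemma 2.1, we have $G-\Lambda(1-\tau)\in\mathcal Q_C$ and $C^D\tau^{2D}-\sigma\in\mathcal Q_{CD}$. For even $J\ge2$, $1-\tau+\tau^J$ is nonnegative as a univariate polynomial in $\tau$, so it is SOS. Add to the last display the three elements
$$
\sigma\,\big(G-\Lambda(1-\tau)\big),\qquad \Lambda\sigma\,(1-\tau+\tau^J),\qquad \Lambda\tau^J(C^D\tau^{2D}-\sigma)
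$$
of $\mathcal Q$. The result is
$$
T^{-N_0}h+C\varepsilon_D+C_1^D\tau^{J+2D}\in\mathcal Q_{C(D+J)},
$$
with $C_1$ independent of $J$.

Fix an even integer $\lambda_0\ge4$ with $2^{\lambda_0}\ge2C_1$. Take $J=(\lambda_0-2)D$ and $\lambda=m\lambda_0$. The last term is then $(w(\hat u)/2)^{\lambda D}$ times a number that is at most $2^{-D}\le\varepsilon_D$.

Finally, $1+\zeta^{\lambda D}-((1+\zeta)/2)^{\lambda D}$ is nonnegative for $\zeta\ge0$. So it equals $\sigma_0(\zeta)+\zeta\sigma_1(\zeta)$ with SOS $\sigma_0,\sigma_1$, and it becomes SOS when $\zeta=|\hat u|^2$. This gives the claim. ∎

### 3.2. Local lower bounds

The derivative estimate below is the second-order case of an argument of Gromov and of Kurdyka and Pawłucki; see [10].

**Lemma 3.4.** *Assume $(\mathrm H_\alpha)$. There are $Z$ and $r$ as in Theorem 3.1, and constants $C,s_1$, such that the following holds. Let $\delta\in(0,1]$ and $\rho:=\delta+r$. For every $c\in\mathcal F$ there is $q_c\in\mathbb R[u]$ of degree at most $2s_1$ with $\|q_c\|\le Cw(c)^{s_1}\rho(c)^{\alpha-2}$ and*
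$$
0\le f_2(u)-q_c(u)\le C\,w(c)^{s_1}w(u)^{s_1}\rho(c)^{\alpha-2}\big(\delta^2+|u-c|^2\big)\qquad(u\in\mathcal F).
$$

*Proof.* Enlarge $s$ so that $|f_2|\le Cw^s$ on $\mathcal F$. Let $v$ range over the vectors $\mathbf e_i+\mathbf e_j$, $i\le j$, where the $\mathbf e_i$ are the coordinate vectors.

A semialgebraic function is smooth outside a semialgebraic set of dimension less than $n$. Boundaries of semialgebraic sets also have dimension less than $n$, and every such set lies in the zero set of a nonzero polynomial [4]. So we can choose $Z\supseteq\partial\mathcal F$ such that, on the open set $\mathcal F\setminus Z$, the function $f_2$ is smooth and all $\partial_v^2f_2$, $\partial_v^3f_2$ have locally constant sign in $\{-,0,+\}$.

We construct an affine function $\ell_c$ such that, on $\mathcal F$,
$$
|f_2(u)-\ell_c(u)|\le H_c(u):=C\,w(c)^{2s}w(u)^s\rho(c)^{\alpha-2}\big(\delta^2+|u-c|^2\big). \tag{3.2}
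$$
Write $r=r(c)$. If $r\le\delta$, take $\ell_c=f_2(c)$ and use $|u-c|^\alpha\le\delta^{\alpha-2}(\delta^2+|u-c|^2)$.

Suppose $r>\delta$. The open ball of radius $r$ about $c$ lies in $\mathcal F\setminus Z$. The oscillation of $f_2$ on it is at most $\omega:=Cw(c)^{2s}r^\alpha$. For $|u-c|\le r/2$, consider $\phi(t)=f_2(u+tv)$ on $|t|\le r/5$. By the choice of $Z$, $|\phi''|$ is monotone. So $|\phi''|\ge|\phi''(0)|$ on one half of the interval. A second difference on that half gives $(r/10)^2|\phi''(0)|\le2\omega$.

The derivatives $\partial_v^2f_2$ determine the Hessian. Hence $|\nabla^2f_2|\le C\omega/r^2$ on $\{|u-c|\le r/2\}$, and Taylor's formula gives $|\nabla f_2(c)|\le C\omega/r$. Let $\ell_c$ be the first-order Taylor polynomial of $f_2$ at $c$. For $|u-c|\le r/2$, (3.2) follows from the Hessian bound. For $|u-c|>r/2$, it follows from $(\mathrm H_\alpha)$, the gradient bound, and
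$$
|u-c|^\alpha+r^{\alpha-1}|u-c|\le Cr^{\alpha-2}|u-c|^2 .
$$
In both cases, $q_c=\ell_c-H_c$ has the stated properties with $s_1=2s+1$. ∎

### 3.3. Polynomial approximation of exponentials

This step is where the tails determine the rate.

**Lemma 3.5.** *There is $\theta>0$ such that the following holds for all large $k$. For each $\omega\in\mathbb R^n$ with $|\omega|\le\theta\Omega_k$, there is a complex polynomial $P_\omega$ of degree at most $k/4$ with*
$$
|e^{i\omega\cdot u}-P_\omega(u)|\le(2+|u|)^{-\theta\Omega_k}\,V(u)^{1/8}\qquad(u\in\mathbb R^n).
$$
*The coefficients of $P_\omega$ are bounded Borel functions of $\omega$.*

*Proof.* Let $\ell=\lfloor k/4\rfloor$, $\theta\le1/8$ and $J=\theta\Omega_k\le\ell$. From $1+t\le e^t$ one gets
$$
(2+|u|)^N\le(CN^{1/\beta})^N\,V(u)^{1/16}\qquad(N\ge1). \tag{3.3}
$$

Suppose $\beta>1$. Let $P_\omega$ be the Taylor polynomial of degree $\ell-1$ at the origin. Its error is at most $(e|\omega||u|/\ell)^\ell$. By (3.3), the error times $(2+|u|)^J$ is at most
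$$
(e\theta\Omega_k/\ell)^\ell\,(C\ell^{1/\beta})^{\ell+J}\,V^{1/16}.
$$
We have $\Omega_k\ell^{1/\beta}\le C\ell$, and so $(C\ell^{1/\beta})^J\le\exp(C\ell^{1/\beta}J)\le e^{C\ell}$. The bound is therefore at most $(C\theta)^\ell V^{1/16}$, with $C$ independent of $\theta$. Choose $\theta\le1/C$.

Suppose $\beta=1$. Take $P_0=1$. For $\omega\ne0$, put $t=\omega\cdot u/|\omega|$ and $\vartheta=b/(8\pi)$. Consider the generating function, of Meixner–Pollaczek type,
$$
\Phi(z)=\exp\Big(i\vartheta t\log\frac{1+z}{1-z}\Big)=\sum_{j\ge0}\Phi_j(t)z^j\qquad(|z|<1).
$$
Each $\Phi_j$ is a polynomial of degree at most $j$. Since $|\Phi|\le e^{\pi\vartheta|t|/2}\le V^{1/16}$, Cauchy's estimate gives $|\Phi_j(t)|\le V^{1/16}$.

At $z_0=\tanh(|\omega|/(2\vartheta))$ we have $\Phi(z_0)=e^{i\omega\cdot u}$. For small $\theta$ we also have $1-z_0\ge e^{-|\omega|/\vartheta}\ge k^{-1/2}$. Let $P_\omega=\sum_{j<\ell}\Phi_j(t)z_0^j$. By (3.3), its error times $(2+|u|)^J$ is at most $\sqrt k\,e^{-\ell/\sqrt k}(CJ)^JV^{1/8}$. Since $J=O(\log k)$, this is at most $V^{1/8}$ for large $k$. ∎

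### 3.4. Joining the local bounds

*Proof of Theorem 3.1.* Apply Lemma 3.3 with $d=\max(\deg F,2s_1)$. Put $N=2s_1+N_0+4$, and fix an integer $\kappa$ with $2\kappa\ge N+n+1$. Set
$$
D=\lfloor\theta'\Omega_k\rfloor,\qquad M=\lambda D,\qquad\delta=\sqrt{\varepsilon_D},\qquad\rho=\delta+r .
$$
The constant $\theta'>0$ is chosen so small that $\sqrt n(\kappa+3)M\le\theta\Omega_k$ and the certificates of Lemma 3.3 have degree at most $k$. This is possible because $\Omega_k\le k$. For large $k$ we have $\delta\asymp\delta_k$, $1/M\le\delta\le1$ and $\rho^{\alpha-2}\ge1/4$.

Let $c$ range over the lattice $\eta\mathbb Z^n$, where $\eta=1/((\kappa+1)M)$. Define
$$
\Delta_c(u)=1+M|u-c|,\qquad T_c=|c|+\sqrt n,\qquad\Pi_c(u)=1+|u/T_c|^{2M}.
$$

*Step 1: one feasible polynomial for each lattice point.* Let $\bar c$ be a point of $\mathcal F$ nearest to $c$, and take $q_{\bar c}$ from Lemma 3.4. Then $F-q_{\bar c}\ge0$ on $K$. By Lemma 3.3, the polynomial
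$$
p_c:=q_{\bar c}-C\,T_c^{N_0}\|F-q_{\bar c}\|\,\delta^2\,\Pi_c
$$
satisfies $F-p_c\in\mathcal Q_k$.

Let $u\in\mathcal F$. Then $|u-\bar c|\le2|u-c|\le2\delta\Delta_c$. Both $T_c$ and $w(\bar c)^{1/2}$ are at most $Cw(u)^{1/2}\Delta_c$. Since $\rho\ge\delta$ is $1$-Lipschitz, we also have $\rho(u)\le3\Delta_c\,\rho(\bar c)$. Inserting these bounds into Lemma 3.4 gives
$$
0\le f_2-p_c\le C\,\delta^2\rho^{\alpha-2}\,w^N\Delta_c^N\,\Pi_c\qquad\text{on }\mathcal F. \tag{3.4}
$$

*Step 2: a partition of unity.* With $\operatorname{sinc}t=(\sin t)/t$, consider the kernel of Jackson type
$$
\varphi(t)=\operatorname{sinc}(Mt)^\kappa\,\operatorname{sinc}(t)^M .
$$
The first factor localizes at scale $1/M$, and the second will cancel the growth of $\Pi_c$.

The function $\varphi$ is the Fourier transform of a probability measure on $[-1/\eta,1/\eta]$. So the Fourier transform of $\varphi^2$ vanishes at all nonzero multiples of $2\pi/\eta$. By Poisson summation, $\sum_{j\in\mathbb Z}\varphi(t-j\eta)^2$ is a constant $A_1\ge\varphi(0)^2=1$. The functions
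$$
\varphi_c(u):=A_1^{-n/2}\prod_{i=1}^n\varphi(u_i-c_i)
$$
therefore satisfy $\sum_c\varphi_c^2=1$.

We have $|\operatorname{sinc}t|\le1/\max(1,|t|)$ and $|u|\le T_c\max(1,|u-c|_\infty)$. Also, $Mc$ ranges over a fixed lattice. Hence
$$
\varphi_c^2\,\Pi_c\le C\Delta_c^{-2\kappa},\qquad\sum_c\Delta_c^{-n-1}\le C. \tag{3.5}
$$
Together with (3.4), this gives
$$
\sum_c\varphi_c^2\,(f_2-p_c)\le C\delta^2\rho^{\alpha-2}w^N\qquad\text{on }\mathcal F. \tag{3.6}
$$

Let $I$ be the set of lattice points with $|c|\le M$. It has at most $CM^{2n}$ elements. For $c\notin I$ we have $M\le(1+|u|)\Delta_c$, so $\Delta_c^{-2}\le2\delta^2w$. By (3.5),
$$
\sum_{c\notin I}\varphi_c^2\le C\delta^2w. \tag{3.7}
$$

*Step 3: passing to polynomials.* Each $\varphi_c$ is the integral of $e^{i\omega\cdot u}$ against a complex measure of total variation at most $1$, supported in $\{|\omega|\le\sqrt n(\kappa+1)M\}$. Replace $e^{i\omega\cdot u}$ by $P_\omega$ from Lemma 3.5 and take the real part. This gives $\psi_c\in\mathbb R[u]$ of degree at most $k/4$ with $|\varphi_c-\psi_c|\le(2+|u|)^{-3M}V^{1/8}$. Since $|\varphi_c|\le1$,
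$$
|\varphi_c^2-\psi_c^2|\le3(2+|u|)^{-3M}V^{1/4}. \tag{3.8}
$$
Put $E=1-\sum_{c\in I}\psi_c^2$. By (3.7) and (3.8),
$$
|E|\le C\delta^2w+CM^{2n}8^{-M}V^{1/4}\le C\delta^2wV^{1/4}. \tag{3.9}
$$

Fix $B\in\mathbb R[u]$ with $B-F^2\in\mathcal Q$, and define
$$
p^{(k)}:=\sum_{c\in I}\psi_c^2\,p_c-\delta^2-\frac{E^2B}{4\delta^2}.
$$
Then
$$
F-p^{(k)}=\sum_{c\in I}\psi_c^2(F-p_c)+\Big(\delta+\frac{EF}{2\delta}\Big)^2+\frac{E^2}{4\delta^2}(B-F^2).
$$
The polynomials $\psi_c^2$ and $E$ have degree at most $k/2$. So the right side lies in $\mathcal Q_{2k}$ for large $k$. In particular, $p^{(k)}\le f_2$.

*Step 4: the error.* On $\mathcal F$,
$$
f_2-p^{(k)}=\sum_{c\in I}\varphi_c^2(f_2-p_c)+\sum_{c\in I}(\psi_c^2-\varphi_c^2)(f_2-p_c)+Ef_2+\delta^2+\frac{E^2B}{4\delta^2}.
$$
The first sum is bounded by (3.6). For $c\in I$ we have $\Delta_c\le3M^2w$ and $\Pi_c\le(2+|u|)^{2M}$. By (3.4) and (3.8), the second sum is at most
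$$
CM^{2n+2N}2^{-M}\,\delta^2\rho^{\alpha-2}w^{2N}V^{1/4}.
$$
By (3.9), the last three terms are at most $C\delta^2V^{1/2}$ times a fixed power of $w$. Every fixed power of $w$ is $O(V^{1/2})$. Hence $f_2-p^{(k)}\le C\delta^2\rho^{\alpha-2}V$ on $\mathcal F$. ∎

## 4. Optimality of the Exponents

For $0<\beta<\infty$, let $\mu_\beta$ be the probability measure on $S=\mathbb R$ with density proportional to $e^{-|t|^\beta}$. Let $\mu_\infty$ be uniform on $S=\{1-\xi^2\ge0\}$. Let $X$ be the unit ball, and let $\nu$ be the product of the uniform measure on $X$ with $\mu_\beta$. We define $\Omega_k$ as before, now also for $\beta<1$.

**Example 4.1.** For $\alpha=i/j\in(0,1]$, with positive integers $i,j$, consider
$$
\min\{y_1:\ y_1\ge0,\ y_2\ge0,\ y_2\ge\xi,\ y_1^j\ge y_2^i,\ 2+2\xi^2-|y|^2\ge0\}.
$$
For $\alpha=0$, consider
$$
\min\{y:\ y\ge0,\ 1-y^2\ge0,\ \xi(y-1)\ge0\}.
$$
In both cases $f_2=\xi^\alpha$ for $\xi>0$, and $f_2=0$ for $\xi\le0$. Assumption 1.1 and $(\mathrm H_\alpha)$ hold.

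The next proof tests against a product of the kind used in the Denjoy–Carleman theorem.

**Theorem 4.2.** *For every $\beta\in(0,\infty]$ and every rational $\alpha\in[0,1]$, there is $c>0$ such that the problem in Example 4.1 satisfies*
$$
\int|f_2-p|\,d\nu\ge c\,\Omega_k^{-1-\alpha}
$$
*for all large $k$ and all $p\in\mathbb R[u]$ of degree at most $2k$. In particular, $\mathrm{err}_k(\nu)\ge c\,\Omega_k^{-1-\alpha}$.*

*Proof.* Averaging $p$ over $x$ does not increase the error. So assume $p=p(t)$ is univariate. Put $\mathcal E=\int|f_2-p|\,d\mu_\beta$; we may assume $\mathcal E\le1$. Extend $f_2$ to $\mathbb R$ by its formula, and let $T=k^{1/\beta}$.

The density of $\mu_\beta$ is at least $e^{-k}/C$ on $[-T,T]$. So $\int_{-T}^T|p|\le Ce^k$, and (1.4) gives
$$
|f_2(t)-p(t)|\le C^k(|t|/T)^{2k}\qquad(|t|\ge T). \tag{4.1}
$$
For a constant $\Lambda\ge2$, define
$$
G(z)=\prod_{j=1}^k\big(1-i\Lambda j^{-1/\beta}z\big)^{-4}.
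$$
All poles of $G$ lie in the lower half-plane, and $pG=O(|z|^{-2})$ at infinity. Hence $\int_{\mathbb R}pG\,dt=0$. For $s\geq0$ we have $G(is)\ge e^{-4\Lambda\Omega_ks}$. Rotating the contour to the imaginary axis therefore gives
$$
\Big|\int_{\mathbb R}(f_2-p)G\,dt\Big|=\Big|\int_0^\infty t^\alpha G(t)\,dt\Big|=\int_0^\infty s^\alpha G(is)\,ds\ge\frac{\Gamma(1+\alpha)}{(4\Lambda\Omega_k)^{1+\alpha}}. \tag{4.2}
$$

We now bound the left side from above. On $\mathbb R$, each factor of $G$ has modulus at most $1$. If $\beta<\infty$ and $|t|\le T$, the factors with $j\le|t|^\beta$ have modulus at most $\Lambda^{-4}\le e^{-1}$, so $|G(t)|\le e^{1-|t|^\beta}$. Thus for every $\beta$, the interval $[-T,T]$ contributes at most $C\mathcal E$.

For $|t|\ge T$ we have $|G(t)|\le(\Lambda|t|/T)^{-4k}$. By (4.1), this region contributes at most $2TC^k\Lambda^{-4k}$. That is at most $e^{-k}$ when $\Lambda$ is a large enough constant.

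So the right side of (4.2) is at most $C\mathcal E+e^{-k}$. Since $\Omega_k\le k$, the theorem follows. ∎

For $\beta<1$, the sequence $\Omega_k$ is bounded, so the error does not tend to zero. The restriction $\beta\ge1$ in Section 3 is therefore necessary.

## 5. Convergence to the First-Stage Optimal Value

An $L^1$ bound on $f_2-p$ does not by itself control the minimum of the surrogate objective $f_1+\mathbb E_\mu[p]$. To obtain convergent bounds for $f^*$, we merge the two phases of [20] into one semidefinite program:
$$
\gamma_k:=\sup\big\{\gamma:\ p\in\mathbb R[u],\ \ F-p\in\mathcal Q_{2k},\ \ f_1+\mathbb E_\mu[p(\cdot,\xi)]-\gamma\in QM[g_1]_{2k}\big\}.
$$
Here $QM[g_1]$ is taken in $\mathbb R[x]$. The program uses $\mu$ only through its moments of degree at most $2k$.

**Theorem 5.1.** *If $QM[g_1]$ is archimedean and $\mu$ satisfies (D), then $\gamma_k\uparrow f^*$.*

*Proof.* Clearly $\gamma_k\le\gamma_{k+1}\le f^*$. Fix a real number $\gamma<f^*$. By Putinar's theorem, it suffices to find a feasible $p$ with $f_1+\mathbb E_\mu[p]>\gamma$ on $X$.

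Suppose there is none. In $C(X)$, separate the convex set $\{f_1+\mathbb E_\mu[p]:p\text{ feasible}\}$ from the open convex set $\{\phi:\min_X\phi>\gamma\}$. The latter is stable under adding nonnegative functions, so the separating measure is nonnegative. After normalization we get a probability measure $\nu'$ on $X$ with
$$
\int f_1\,d\nu'+\int p\,d(\nu'\times\mu)\le\gamma\qquad\text{for every feasible }p.
$$
Since $X$ is compact, polynomials are dense in $L^2(\nu')$, and $w(u)\asymp1+|\xi|^2$ for $x\in X$. Taking tensor products shows that $\nu'\times\mu$ satisfies (D). Theorem 2.3 now gives $\int f\,d\nu'\le\gamma<f^*$, a contradiction. ∎

## 6. Conclusions

The SOS lower approximations of a polynomial recourse function converge without a bounded random vector and without continuity. A polynomial bound on the second-stage variables and the density condition (D) suffice, and (D) cannot be weakened for product measures. For the densities considered in Section 3, the worst-case error is governed by $\Omega_k^{-1-\alpha}$, where $\Omega_k$ reflects the tails and $\alpha$ reflects the regularity of the recourse function. The exponent does not depend on the dimensions or on any constraint qualification.

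Two questions are not settled here. The upper and lower bounds differ by a factor of at most $(\log\Omega_k)^5$. Also, we do not know whether (D) is necessary for measures that are not products.
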